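\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ot}{\otimes}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Bounded-Rank Connectivity and Flip-Only Paths\\ in the Matrix Multiplication Flip Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Medley, Gokul, Luu, and Manolios proved that flip and plus edges strongly connect the schemes for $n\times n$ matrix multiplication over $\F_2$. We show that over every field, and for every $n\ge2$, any two schemes of rank at most $r$ are joined by a directed path of $O(n^4r)$ such edges on which the rank never exceeds $r+R_n+3$, where $R_n$ is the minimum rank. (Scalars may be moved between the factors of a summand, which changes nothing over $\F_2$.) An excess of $(\frac12-o(1))n^2$ over $r$ is sometimes unavoidable. We also show that, for $n\ge54$, a path starting at the standard algorithm needs no plus edges: $O(n^7)$ flips reach any scheme of rank at most $n^3-R_{n-1}-6n^2$, and in particular every scheme of minimum rank. This answers a question of Chen and Kauers for square matrices of those sizes.
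\end{abstract}

\section{Introduction}
\label{sec:introduction}

Flip graph search looks for fast ways to multiply matrices by making local changes to a known way, called a scheme. A \emph{flip} never increases the number of multiplications, or rank, of a scheme, while a \emph{plus} may add one. Medley et al.~\cite{medley} proved that over $\F_2$ these two changes lead from any scheme to any other.

A search, however, keeps the rank small, so it matters how high a connecting path has to climb. In the extreme case the path may not climb at all. Chen and Kauers~\cite[Section~2]{chen} left open whether a matrix multiplication scheme of minimum rank can always be reached from the standard algorithm in this way.

We address both questions. Let $R_n$ be the minimum rank of a scheme for $n\times n$ matrices. The following results hold over every field, with the conventions of Section~\ref{sec:preliminaries}. Over $\F_2$, their graph is exactly that of~\cite{medley}.
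\begin{enumerate}
\item For $n\ge2$, any two schemes of rank at most $r$ are joined by a directed path of $O(n^4r)$ flips and pluses that stays within rank $r+R_n+3$ (Theorem~\ref{thm:main}). In particular, all schemes of minimum rank are connected within rank $2R_n+3$.

\item For $n\ge54$, flips alone lead from the standard algorithm to every scheme of rank at most $n^3-R_{n-1}-6n^2$, in $O(n^7)$ steps (Theorem~\ref{thm:flips}). This threshold is $(1-o(1))n^3$, and it covers every scheme of minimum rank. The question of Chen and Kauers thus has a positive answer for square matrices with $n\ge54$.

\item For some pairs of schemes, every connecting path rises $(\frac12-o(1))n^2$ above both of its ends (Theorem~\ref{thm:lower}). The worst-case excess therefore lies between this quantity and $R_n+3$.
\end{enumerate}

After a review of earlier work, Section~\ref{sec:preliminaries} fixes the notation. Sections~\ref{sec:connectivity}, \ref{sec:flips}, and~\ref{sec:lower} prove the three results in turn. Appendix~\ref{app:pan} verifies an identity of Pan that is needed for the second.

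\section{Related Work}

Kauers and Moosbauer~\cite{kauers} defined the flip graph, with flip and reduction edges, and proved that it is connected if reductions may be traversed backwards. They also exhibited a $2\times2$ scheme of rank $8$ over $\F_2$ that cannot be reached from the standard algorithm. Arai, Ichikawa, and Hukushima~\cite{arai} added plus transitions to obtain directed connectivity over $\F_2$.

Medley et al.~\cite[Theorem~4.1]{medley} pointed out a gap in that argument and gave a proof that uses only flips and pluses. Luu, Medley, and Manolios~\cite{luu} formalized this proof in ACL2, and remark that it does not extend to other fields. Koyfman~\cite{koyfman} proved connectivity over $\F_2$, with suitable plus moves, for concise tensors of any order in which at least three positions have dimension at least two. None of these theorems bounds the rank along the path, and their proofs expand summands in the standard basis. We avoid that expansion, but keep from~\cite{medley} the device of inserting two summands that cancel.

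For polynomial multiplication over a sufficiently large field, Chen and Kauers~\cite{chen} constructed a path of flips and reductions from the standard algorithm to the optimal Toom--Cook algorithm. Their construction uses the explicit form of the target. No optimal schemes are known for large matrices, so our construction uses nothing about the target except a bound on its rank.

\section{Preliminaries}
\label{sec:preliminaries}

Fix a field $\F$ and an integer $n\ge2$, and put $N=n^2$. The symbols $\uplus$ and $\setminus$ denote union and difference of multisets, and $\spn{\cdot}$ denotes linear span. All implied constants are absolute.

\subsection{Matrix Multiplication Tensors}

Let $E_{ij}$ be the matrix units of $\F^{n\times n}$. In the three tensor positions, called $A$, $B$, and $C$, we write $a_{ij}=E_{ij}$, $b_{jk}=E_{jk}$, and $c_{ki}=E_{ik}$. The matrix multiplication tensor is
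\[
\M^{(n)}=\sum_{i,j,k=1}^n s_{ijk},\qquad s_{ijk}=a_{ij}\ot b_{jk}\ot c_{ki}.
\]
In this notation it is invariant under cyclic permutation of the positions. We regard $\M^{(n-1)}$ as the part of the sum with $i,j,k<n$.

\begin{definition}[Decompositions and schemes]
A \emph{decomposition} of a tensor is a finite multiset of nonzero rank-one tensors, its \emph{summands}, with that sum. A \emph{scheme} is a decomposition $S$ of $\M^{(n)}$, and its \emph{rank} is $|S|$. The \emph{standard scheme} consists of the $n^3$ summands $s_{ijk}$. The least rank of a scheme over $\F$ is $R_n$.
\end{definition}

We have $R_{n-1}\le R_n$, and $R_n=O(n^{\log_27})$ by Strassen's algorithm~\cite{strassen}.

\subsection{The Flip Graph}

\begin{definition}[Flips and pluses]
A \emph{flip} on the $A$ position replaces two summands $A\ot B\ot C$ and $A\ot B'\ot C'$ by
\[
A\ot B\ot(C+C'),\qquad A\ot(B'-B)\ot C'.
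\]
A \emph{plus} on the $A$ position replaces a summand $A'\ot B'\ot C'$ by
\[
(A'-A)\ot B'\ot C',\qquad A\ot B'\ot C',
\]
where the \emph{pivot} $A$ is the $A$-factor of another summand. Zero summands are deleted, and the positions may be permuted. These transformations are the directed edges of the \emph{flip graph}, whose vertices are the schemes.
\end{definition}

As in~\cite{kauers,chen}, a summand is a tensor, and any of its factorizations may be used. Over $\F_2$ there is only one. In general, a pivot may be rescaled, and for each $\lambda\ne0$ there is a flip with outputs
\begin{equation}\label{eq:flip}
A\ot(B+\lambda B')\ot C,\qquad A\ot B'\ot(C'-\lambda C).
\end{equation}

A flip is \emph{neutral} if it deletes no summand. A neutral flip is undone by another neutral flip. The remaining flips are exactly the operations that replace two summands agreeing in two positions, up to scalars, by their sum. We call such a flip a \emph{merge} if the sum is nonzero and a \emph{cancellation} otherwise; these are the reductions of~\cite{chen}. The inverse of a merge is a \emph{split}. The inverse of a cancellation is a \emph{creation}, which inserts a \emph{pair} $[t]=\{t,-t\}$.

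\begin{definition}[Undirected paths and height]
An \emph{undirected path} is a sequence of decompositions, each obtained from the previous one by a flip, a split, or a creation. The \emph{height} of a path, directed or not, is the largest size of a decomposition on it.
\end{definition}

An undirected path can be reversed, and it stays valid if the same summands are added to each of its decompositions.

\section{Connectivity Proof}
\label{sec:connectivity}

This section proves that flips and pluses connect any two schemes by a path that is both short and low.

\begin{theorem}[Bounded-rank connectivity]\label{thm:main}
Let $\F$ be any field and $n\ge2$. For any two schemes $S,S'$ of rank at most $r$, there is a directed path of flips and pluses from $S$ to $S'$ with height at most $r+R_n+3$ and length $O(n^4r)$.
\end{theorem}

The idea is to hand the tensor over from one decomposition to the other, one slice at a time. All summands in transit then have the same $A$-factor, and the following form of Gaussian elimination (cf.~\cite[Proposition~3]{kauers}) keeps their number small.

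\begin{observation}\label{obs:compress}
Consider summands $e\ot B_l\ot C_l$, $0\le l\le p$, with $B_0=\sum_{l\ge1}\beta_lB_l$. For each $l\ge1$ with $\beta_l\ne0$ in turn, a flip subtracts $\beta_lB_l$ from $B_0$ and adds $\beta_lC_0$ to $C_l$. Within $p$ flips some summand is deleted, and we stop there.
\end{observation}

We also need a slight strengthening of the spanning lemma of~\cite{arai,medley}.

\begin{lemma}\label{lem:span}
If one summand is removed from a scheme, the $A$-factors of the others still span $\F^{n\times n}$. The same holds in the $B$ and $C$ positions. In particular, $R_n\ge N+1$.
\end{lemma}

\begin{proof}
Otherwise a nonzero functional $f$ vanishes on all but at most one of the $A$-factors. Applying $f$ in the $A$ position shows that $\sum_{i,j,k}f(a_{ij})\,b_{jk}\ot c_{ki}$ has matrix rank at most one. But this matrix is a direct sum of $n\ge2$ nonzero blocks, one for each $k$.
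\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $U,V,W$ have dimension $d$, and let $D,D'$ be decompositions of the same tensor in $U\ot V\ot W$. Let $\delta,\delta'$ be the codimensions in $U$ of the spans of their $A$-factors, and put
\[
h=|D|+|D'|+\delta+\delta'+1.
\]
There is an undirected path from $D$ to $D'$ of height at most $h$. It has $O(d^2h)$ steps, and all but $O(dh)$ of them are neutral flips.
\end{lemma}

\begin{proof}
Fix a factorization of each summand. Append $\delta$ formal terms $x\ot0\ot0$ to $D$, and $\delta'$ to $D'$, so that the $A$-factors of each list span $U$. There are now $h-1$ terms in all. Choose bases $x_1,\dots,x_d$ and $x'_1,\dots,x'_d$ among the $A$-factors of the two lists. By the Steinitz exchange lemma, the second basis can be ordered so that
\[
x_1,\dots,x_k,x'_{k+1},\dots,x'_d
\]
is a basis for every $k$. Let $\pi_k$ be the projection onto $\spn{x_1,\dots,x_k}$ along $\spn{x'_{k+1},\dots,x'_d}$.

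Form $H_k$ by applying $\mathrm{id}-\pi_k$ to the $A$-factors of the first list, applying $\pi_k$ to those of the second, and keeping the nonzero terms of both. Every $H_k$ decomposes the given tensor, and $H_0=D$, $H_d=D'$. It suffices to join $H_{k-1}$ to $H_k$.

The map $\pi_k-\pi_{k-1}$ vanishes on $x_1,\dots,x_{k-1},x'_{k+1},\dots,x'_d$, so its image lies in a line $\spn e$. Hence passing from $H_{k-1}$ to $H_k$ changes each term $x\ot B\ot C$ into $(x+\mu e)\ot B\ot C$ for some scalar $\mu$. Make these updates one at a time, beginning with the term that supplied $x_k$. Compensate for each update by putting $e\ot B\ot(-\mu C)$ into an initially empty \emph{buffer} of further summands. If this tensor is zero, nothing happens. Otherwise the update is a creation if $x=0$, a mere reassignment of a summand to the buffer if $x+\mu e=0$, and a split in the remaining case.

Whenever the buffer has $d+1$ summands, their $B$-factors are dependent, and we shorten it by Observation~\ref{obs:compress}. After the last update the buffer sums to zero. Its $B$-factors are then dependent as long as it is nonempty, so the same observation empties it. We have reached $H_k$.

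From the first update onward, the $d$ terms that supplied $x_1,\dots,x_k$ and $x'_{k+1},\dots,x'_d$ are zero. So there are at most $h-1-d$ summands outside the buffer and at most $d+1$ inside it, which bounds the height. Each of the $d$ stages has fewer than $h$ updates and fewer than $h$ shortenings. A shortening takes at most $d$ flips, all neutral except the last.
\end{proof}

\begin{lemma}\label{lem:direct}
If a split or a creation turns a scheme $S$ into $S'$, then there is a directed path of $O(N)$ flips and pluses from $S$ to $S'$. Its height is at most $|S'|+1$ for a split and at most $|S'|+2$ for a creation.
\end{lemma}

\begin{proof}
Suppose $A\ot B\ot C$ is split into $X\ot B\ot C$ and $(A-X)\ot B\ot C$. By Lemma~\ref{lem:span}, we can write $X=X_1+\dots+X_p$, where the $X_j$ are linearly independent multiples of $A$-factors of other summands. Each $P_j=X_1+\dots+X_j$ is nonzero. Suppressing the common factors $B$ and $C$, we pass through the states $\{P_j,A-P_j\}$, where the second member is omitted if it is zero.

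A plus with pivot $X_1$ gives the first state. In state $j$, a plus with pivot $-X_{j+1}$ replaces $P_j$ by $P_{j+1}$ and $-X_{j+1}$. A flip combines $-X_{j+1}$ with $A-P_j$, if the latter is present, and we are in state $j+1$. The height is at most $|S|+2=|S'|+1$.

For a creation, take any summand $A\ot B\ot C$ and any $X\notin\spn A$. Split $A$ into $X$ and $A-X$, and then split $A-X$ into $A$ and $-X$. This creates some pair. Any pair $[X\ot Y\ot Z]$ can be changed into a pair $[X'\ot Y\ot Z]$ with $X'\ne X$: split $X$ into $X'$ and $X-X'$, and merge $X-X'$ with $-X$. Doing this at most once in each position yields the desired pair within height $|S'|+1$. Realizing the splits as above adds at most one to the height.
\end{proof}

The theorem follows by routing the path through an optimal scheme.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ have rank $R_n\le r$. Apply Lemma~\ref{lem:transfer} from $S$ to $S^*$ and from $S^*$ to $S'$, with $d=N$ and, by Lemma~\ref{lem:span}, $\delta=\delta'=0$. The resulting undirected path has height at most $r+R_n+1$. It consists of $O(N^2r)$ flips and $O(Nr)$ splits and creations. Replace each split and creation by the path of Lemma~\ref{lem:direct}.
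\end{proof}

\section{Reachability by Flips Alone}
\label{sec:flips}

We now dispense with plus edges for paths that start at the standard scheme.

\begin{theorem}[Flip-only reachability]\label{thm:flips}
Let $\F$ be any field and $n\ge54$. Every scheme $S$ with
\[
|S|\le n^3-R_{n-1}-6n^2
\]
is reachable from the standard scheme by a directed path of $O(n^7)$ flips. This includes every scheme of minimum rank.
\end{theorem}

The path stays at rank $n^3$ until its final phase. Whenever it could save a multiplication, it keeps the surplus in the form of summands that add up to zero. We show that neutral flips can move this surplus to wherever a split or a creation is wanted. They use the \emph{border} of the standard scheme,
\[
L=\{s_{ijk}:n\in\{i,j,k\}\},\qquad |L|=3n^2-3n+1,
\]
and restore it afterwards. Let $o=s_{nnn}$, write $p[o]$ for $p$ copies of the pair $[o]$, and put $K=L\uplus6[o]$. We write $D\approx D'$ if neutral flips lead from $D$ to $D'$; this is an equivalence relation. To \emph{move} some summands is to change them by neutral flips that, in the end, leave all other summands as they were. Throughout the section $n\ge54$.

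\subsection{Moving Summands That Sum to Zero}

The next two lemmas hold for every permutation of the positions.

\begin{lemma}\label{lem:catalyst}
Suppose a decomposition contains summands $x\ot y_l\ot z_l$, $1\le l\le p$, and a further summand $x\ot b\ot c$, the \emph{catalyst}, with $c\notin\spn{z_1,\dots,z_p}$. Let $\lambda_l$ be scalars such that $\sum_l\lambda_lz_l=0$ and every $y_l+\lambda_lb$ is nonzero. Then at most $p$ neutral flips replace each $y_l$ by $y_l+\lambda_lb$ and restore the catalyst.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:flip} to the $l$th summand and the catalyst, for each $l$ with $\lambda_l\neq0$. The $C$-factor of the catalyst stays in $c+\spn{z_1,\dots,z_p}$, so it is never zero, and it ends at $c-\sum_l\lambda_lz_l=c$.
\end{proof}

In particular, the catalyst moves $[x\ot y\ot z]$ to $[x\ot(y+\lambda b)\ot z]$ whenever $c\notin\spn z$ and $y+\lambda b\ne0$. With several catalysts, the condition on $c$ disappears. A \emph{fan} at $x$ consists of $p\ge3$ summands $x\ot b_l\ot c_l$ in which the $b_l$ are linearly independent and the $c_l$ are linearly independent. For example, any three or more distinct standard summands with a common factor form a fan.

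\begin{lemma}\label{lem:fan}
In the presence of such a fan, $O(p)$ neutral flips move a pair $[x\ot y\ot z]$ to any pair $[x\ot y'\ot z']$ with $y'-y\in\spn{b_1,\dots,b_p}$ and $z'-z\in\spn{c_1,\dots,c_p}$.
\end{lemma}

\begin{proof}
Call a $B$-factor \emph{free} if it is a multiple of no $b_l$, and a $C$-factor free if it is a multiple of no $c_l$. If $y$ is free, Lemma~\ref{lem:catalyst} lets us add any multiple of any $c_l$ to $z$, provided the result is nonzero. So $z$ can be changed, one coordinate at a time, to any nonzero vector of the coset $z+\spn{c_1,\dots,c_p}$. If the coset contains zero, we avoid zero by first setting a coordinate in which the target is nonzero. Symmetrically, $y$ can be changed within its coset if $z$ is free.

If $y\in\spn{b_k}$, then since $p\ge3$ there is an $l\ne k$ with $c_l\notin\spn z$. Lemma~\ref{lem:catalyst} changes $y$ to $y+b_l$, which is free. As neutral flips are reversible, we may thus assume that $y$ and $y'$ are both free. The coset of $z$ contains a free vector $z''$, namely $z$ or some $z+c_l$. Now move through $(y,z)$, $(y,z'')$, $(y',z'')$, $(y',z')$.
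\end{proof}

\begin{lemma}\label{lem:pairs}
In the presence of $L\uplus2[o]$, any pair can be moved to any other by $O(n^2)$ neutral flips.
\end{lemma}

\begin{proof}
Write $o=u\ot v\ot w$. It suffices to move $[o]$ to an arbitrary pair $[x\ot y\ot z]$. Let $q$ be the number of positions in which the factors of the target are not proportional to those of $o$. We use the two extra pairs as helpers, and show by induction that $\max(q-1,0)$ helpers suffice.

For $q\le1$, cyclic symmetry lets us assume that the target is $[u\ot v\ot z]$. For each $i$, the border contains the fan at $v=b_{nn}$ formed by $s_{1nn},\dots,s_{nnn}$ and the fan at $a_{in}$ formed by $s_{in1},\dots,s_{inn}$. Use the first to change the $A$-factor of the pair from $u$ to $a_{in}$. Use the second to give its $C$-factor the coefficients of $z$ at $c_{1i},\dots,c_{ni}$. Then use the first to change the $A$-factor back. Do this for every $i$, starting with one for which these coefficients are not all zero. The $C$-factor stays nonzero, and the cost is $O(n^2)$ flips.

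For $q\ge2$, we may assume $y\notin\spn v$ and $z\notin\spn w$. By induction, using $q-2$ helpers, move our pair to $[x\ot v\ot z]$ and one further helper to $[x\ot(y-v)\ot w]$. That helper supplies a catalyst which changes $v$ to $y$ in our pair. Finally, move the helper back.
\end{proof}

A \emph{$C$-triple} consists of three summands $x\ot y\ot z_l$ with $z_1+z_2+z_3=0$. Define $A$-triples and $B$-triples in the same way, and call all of them \emph{triples}.

\begin{lemma}\label{lem:triples}
In the presence of $K$, any triple can be moved to any other by $O(n^2)$ neutral flips.
\end{lemma}

\begin{proof}
We first move one $C$-triple to another using only $L\uplus3[o]$. By Lemma~\ref{lem:pairs}, the third pair can supply any catalyst we like and then return to $[o]$. A catalyst $x\ot(y'-y)\ot c$ with $c\notin\spn{z_1,z_2}$ changes $y$ to $y'$, by Lemma~\ref{lem:catalyst} with all $\lambda_l=1$. The factor $x$ is changed likewise.

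Next exchange the roles of $B$ and $C$ in Lemma~\ref{lem:catalyst}, and take a catalyst $x\ot b\ot c$ with $b\notin\spn y$. The coefficients $(1,0,-1)$ and $(0,1,-1)$ let us change either $z_1$ or $z_2$ at will, as long as $z_1$, $z_2$, and $z_1+z_2$ stay nonzero. To reach $(z_1',z_2')$, choose $z\notin\{0,-z_2,-z_2'\}$ and move through $(z_1,z_2)$, $(z,z_2)$, $(z,z_2')$, $(z_1',z_2')$. The same argument applies in the other positions.

It remains to move, say, a $B$-triple $T$ to a $C$-triple $T'$. Move the other three pairs of $K$ so that they form $T\uplus(-T)$. We now have three $B$-triples. Choose nonzero $x,y_i,z_j$ with $y_1+y_2+y_3=0$ and $z_1+z_2+z_3=0$. The nine tensors $x\ot y_i\ot z_j$ form three $B$-triples, so we can move ours there. They also form three $C$-triples, which we move to $T'$, $T'$, and $-T'$. The last two of these make up three pairs, and we return those to $[o]$.
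\end{proof}

For $q\ge2$, a \emph{reserve} of size $q$ consists of $q/2$ pairs if $q$ is even, and of one triple and $(q-3)/2$ pairs if $q$ is odd.

\begin{lemma}[Simulation]\label{lem:simulation}
Suppose an undirected path of height at most $h$ leads from $D$ to $D'$. Let $Z$ and $Z'$ be reserves of sizes $h+2-|D|$ and $h+2-|D'|$. Then
\[
K\uplus D\uplus Z\approx K\uplus D'\uplus Z'.
\]
Each neutral flip of the path costs one flip and each other step costs $O(n^2)$ flips. A final adjustment of the reserve costs $O(n^2|Z'|)$ flips.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:pairs} and~\ref{lem:triples}, the pairs and the triple of a reserve can be moved anywhere. Neutral flips of the path are performed as they stand. Since $\approx$ is symmetric, only creations and splits remain to be considered.

Before the creation of $[t]$, the reserve has size at least four and so contains a pair. Move it to $[t]$ and count it as part of the decomposition. Before a split $t=t'+t''$, the reserve has size at least three. If its size is odd, move its triple to $\{t',t'',-t\}$. If its size is even, move two of its pairs to $[t']$ and $[t'']$. The split is then just a regrouping:
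\[
\begin{aligned}
\{t\}\uplus\{t',t'',-t\}&=\{t',t''\}\uplus[t],\\
\{t\}\uplus[t']\uplus[t'']&=\{t',t''\}\uplus\{t,-t',-t''\}.
\end{aligned}
\]
In each case, what is left over is a reserve of the correct size.
\end{proof}

\subsection{Producing the First Pairs}

To start the simulation we need seven pairs, six for $K$ and one for the reserve. The standard scheme has none, and we obtain them from Strassen's saving. The \emph{cell} $(i,j,k)$ consists of the eight standard summands with indices in $\{2i-1,2i\}\times\{2j-1,2j\}\times\{2k-1,2k\}$. To \emph{shorten} a cell is to replace it by seven summands with the same sum, whose factors involve only the matrix units of that cell. A path from the standard scheme to Strassen's was found over $\F_2$ in~\cite{kauers}. We need an explicit one that works over every field.

\begin{lemma}\label{lem:cell}
Let $\alpha=a_{11}+a_{12}-a_{21}$ and $\beta=b_{11}+b_{12}-b_{21}$. Eight neutral flips within the cell $(1,1,1)$ produce, among its eight summands,
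\[
\alpha\ot\beta\ot(c_{21}-c_{11})\quad\text{and}\quad\alpha\ot\beta\ot(-c_{12}).
\]
Merging these shortens the cell. After relabeling, the same holds for every cell.
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_7$ be $s_{111}$, $s_{112}$, $s_{121}$, $s_{211}$, $s_{122}$, $s_{212}$, $s_{221}$. Put $\bar b=b_{11}+b_{12}$ and $\bar c=c_{21}-c_{11}$. Each row below gives the position of a flip and the new values of its two summands.
\[
\begin{array}{cll}
\toprule
A&t_1=a_{11}\ot\bar b\ot c_{11}&t_2=a_{11}\ot b_{12}\ot\bar c\\
C&t_1=(a_{11}+a_{12})\ot\bar b\ot c_{11}&t_3=-a_{12}\ot\beta\ot c_{11}\\
A&t_4=a_{21}\ot\bar b\ot c_{12}&t_6=a_{21}\ot b_{12}\ot(c_{22}-c_{12})\\
B&t_1=(a_{11}+a_{12})\ot\bar b\ot(c_{11}+c_{12})&t_4=-\alpha\ot\bar b\ot c_{12}\\
B&t_2=(a_{11}-a_{21})\ot b_{12}\ot\bar c&t_6=a_{21}\ot b_{12}\ot(c_{22}-c_{12}+\bar c)\\
A&t_3=a_{12}\ot\beta\ot\bar c&t_5=a_{12}\ot(b_{22}-\beta)\ot c_{21}\\
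C&t_2=(a_{11}-a_{21})\ot(b_{12}-\beta)\ot\bar c&t_3=\alpha\ot\beta\ot\bar c\\
C&t_4=-\alpha\ot\beta\ot c_{12}&t_7=(a_{22}-\alpha)\ot b_{21}\ot c_{12}\\
\bottomrule
\end{array}
\]
No factor vanishes in any characteristic, and the final $t_3$ and $t_4$ are as claimed.
\end{proof}

\begin{lemma}\label{lem:start}
Using $O(n)$ neutral flips, the standard scheme can be turned into $L\uplus D_0\uplus7[o]$, where $D_0$ is the standard scheme for $\M^{(n-1)}$ with the fourteen cells $(1,2,q)$ and $(2,1,q)$, $1\le q\le7$, shortened.
\end{lemma}

\begin{proof}
Say that $x\ot b\ot c$ \emph{carries} $z$ in the $C$ position if it is present as the two summands $x\ot b\ot(c-z)$ and $x\ot b\ot z$. It can then \emph{pass} $z$ to any summand $x\ot b'\ot c'$ with $b'\notin\spn b$ and $c'\ne z$. Indeed, omitting the factor $x$, two flips give
\[
\begin{aligned}
\{b\ot(c-z),\ b\ot z,\ b'\ot c'\}
&\approx\{b\ot(c-z),\ (b+b')\ot z,\ b'\ot(c'-z)\}\\
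&\approx\{b\ot c,\ b'\ot z,\ b'\ot(c'-z)\}.
\end{aligned}
\]
In the same way, $z$ can be passed along a shared $B$-factor. For $q=1,\dots,7$ in turn, we put $k=2q-1$ and produce one pair in four steps.

\emph{Step 1.} Apply the eight flips of Lemma~\ref{lem:cell} to the cell $(1,2,q)$. The cell is then shortened, except that its summand with $A$-factor $\alpha=a_{13}+a_{14}-a_{23}$ carries $z=-c_{k2}$. Two flips, on $C$ and on $B$, turn $s_{13n},s_{14n},s_{23n}$ into
\[
\alpha\ot b_{3n}\ot c_{n1},\quad a_{14}\ot(b_{4n}-b_{3n})\ot c_{n1},\quad a_{23}\ot b_{3n}\ot(c_{n2}+c_{n1}).
\]
Pass $z$ to the first of these and from there to $s_{33n}$. Then undo the two flips.

\emph{Step 2.} Pass $z$ on to $s_{33k}$. Consider the symmetry that exchanges the $B$ and $C$ positions and substitutes $a_{ij}\mapsto a_{ji}$, $b_{jl}\mapsto c_{lj}$, $c_{li}\mapsto b_{il}$. It sends $s_{ijl}$ to $s_{jil}$. The image of Step~1 under this symmetry shortens the cell $(2,1,q)$ and leaves $s_{33n}$ carrying $y=-b_{2k}$ in the $B$ position.

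\emph{Step 3.} Write $s_{33k}=a_{33}\ot b\ot c$ and $s_{33n}=a_{33}\ot b'\ot c'$. Omitting $a_{33}$, three flips give
\[
\begin{aligned}
&\{b\ot(c-z),\ b\ot z,\ y\ot c',\ (b'-y)\ot c'\}\\
&\quad\approx\{b\ot(c-z),\ (b+y)\ot z,\ y\ot(c'-z),\ (b'-y)\ot c'\}\\
&\quad\approx\{b\ot c,\ y\ot z,\ y\ot(c'-z),\ (b'-y)\ot c'\}\\
&\quad\approx\{b\ot c,\ y\ot z,\ y\ot(-z),\ b'\ot c'\}.
\end{aligned}
\]
All standard summands outside the shortened cells are now restored, and we have gained the pair $[a_{33}\ot b_{2k}\ot c_{k2}]$.

\emph{Step 4.} Apply Lemma~\ref{lem:fan} five times, with fans that avoid the shortened cells:
\[
\begin{array}{lll}
\toprule
\text{fan}&\text{common factor}&\text{new pair}\\
\midrule
s_{i2k},\ i\notin\{3,4\}&b_{2k}&[a_{33}\ot b_{2k}\ot c_{kn}]\\
s_{njk},\ \text{all }j&c_{kn}&[a_{33}\ot b_{3k}\ot c_{kn}]\\
s_{i3k},\ i\notin\{1,2\}&b_{3k}&[s_{n3k}]\\
s_{njk},\ \text{all }j&c_{kn}&[s_{nnk}]\\
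s_{nnl},\ \text{all }l&a_{nn}&[o]\\
\bottomrule
\end{array}
\]
After the seven rounds we have seven copies of $[o]$.
\end{proof}

\subsection{Reaching the Target}

Put $h_0=|D_0|=(n-1)^3-14$. We can now simulate any undirected path from $D_0$ of height at most $h_0$. The transfer lemma needs room for two decompositions at once, and we make this room by descending to Pan's scheme~\cite{pan}. For even $m=2\nu$, let
\[
P(m)=\frac{m^3-4m}{3}+6m^2=\frac83(\nu^3-\nu)+24\nu^2.
\]
The following lemma, proved in Appendix~\ref{app:pan}, is his construction in the form we need.

\begin{lemma}[Pan]\label{lem:pan}
For $\M^{(2\nu)}$ over any field, there are $24\nu^2$ \emph{correction spaces}, each consisting of all tensors with two prescribed factors, with the following properties.
\begin{enumerate}
\item If $i,j,k$ are not all equal, the sum of the cells $(i,j,k)$, $(j,k,i)$, $(k,i,j)$ has a decomposition into $8$ summands, called \emph{aggregates}, and $168$ summands lying in correction spaces. It involves only the $12$ matrix units that these cells use in each position.
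\item Every summand of a diagonal cell $(i,i,i)$ lies in a correction space.
\end{enumerate}
Adding up the summands within each correction space gives $R_{2\nu}\le P(2\nu)$.
\end{lemma}

\begin{lemma}\label{lem:descent}
There is an undirected path of height at most $h_0$ from $D_0$ to a scheme $S^*$ for $\M^{(n-1)}$ of rank $R_{n-1}$. It has $O(n^7)$ steps, and all but $O(n^5)$ of them are neutral flips.
\end{lemma}

\begin{proof}
Let $m=2\nu$ be the largest even number below $n$, so that $\nu\ge26$. Shorten all remaining nondiagonal cells of $\M^{(m)}$ by Lemma~\ref{lem:cell}. The size never increases, and it ends at $(n-1)^3-(\nu^3-\nu)$.

Now treat the cyclic orbits of nondiagonal cells one at a time. Replace the $21$ summands of an orbit by the $176$ summands of Lemma~\ref{lem:pan}. By Lemma~\ref{lem:transfer} with $d=12$, this takes $O(1)$ steps and involves at most $21+176+25=222$ summands at a time. Then merge or cancel correction summands until at most one remains for each correction space. A finished orbit contributes only its $8$ aggregates besides these. Hence the size throughout this phase is at most
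\[
(n-1)^3-(\nu^3-\nu)+24\nu^2+222\le h_0,
\]
as $\nu^2(\nu-24)-\nu\ge236$ for $\nu\ge26$.

Merge the diagonal cells into the correction spaces as well. After $O(n^3)$ steps in all, we have a scheme for $\M^{(n-1)}$ of rank at most $(n-1)^3-m^3+P(m)$. Apply Lemma~\ref{lem:transfer}, with $d=(n-1)^2$ and $\delta=\delta'=0$, to reach $S^*$. Since $R_{n-1}\le P(m+2)$, the height is at most $h_0$ provided that $P(m)+P(m+2)+15\le m^3$. For $m\ge52$ we indeed have
\[
P(m)+P(m+2)+15=\tfrac23m^3+14m^2+\tfrac{76}3m+39\le\tfrac23m^3+15m^2\le m^3.
\]
The step counts follow from those in Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flips}]
Both $S^*$ and $S\uplus(-L)$ decompose $\M^{(n-1)}$. By Lemma~\ref{lem:span}, their $A$-factors span subspaces of $\F^{n\times n}$ of codimensions $2n-1$ and $0$. Lemma~\ref{lem:transfer} joins them by an undirected path of height at most
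\[
R_{n-1}+|S|+|L|+2n\le n^3-3n^2-n+1\le h_0.
\]
Together with Lemma~\ref{lem:descent}, this gives an undirected path from $D_0$ to $S\uplus(-L)$ of height at most $h_0$. It consists of $O(n^7)$ neutral flips and $O(n^5)$ other steps. By Lemmas~\ref{lem:start} and~\ref{lem:simulation}, $O(n^7)$ neutral flips lead from the standard scheme to
\[
K\uplus D_0\uplus[o]\ \approx\ K\uplus S\uplus(-L)\uplus Z
\]
for some reserve $Z$. Apart from $S$, the right side consists of pairs and at most one triple. At most one merge and $O(n^3)$ cancellations remove them.

Finally, schemes of minimum rank satisfy the hypothesis. For even $n$ we have $R_n+R_{n-1}\le2P(n)\le\frac23n^3+12n^2$. For odd $n$,
\[
R_n+R_{n-1}\le P(n+1)+P(n-1)=\tfrac23n^3+12n^2-\tfrac23n+12\le\tfrac23n^3+12n^2.
\]
In both cases $R_n+R_{n-1}+6n^2\le\frac23n^3+18n^2\le n^3$, because $n\ge54$.
\end{proof}

\section{Lower Bounds on the Height}
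\label{sec:lower}

This section shows that the excess $R_n+3$ in Theorem~\ref{thm:main} cannot be replaced by $o(n^2)$. Paths here may use flips, pluses, and the inverses of both.

\begin{theorem}[Unavoidable climbs]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Over every field and for all sufficiently large $n$, there is a scheme $S$ with $|S|>n^3$ such that every path from $S$ to a scheme of rank at most $n^3$ has height at least $|S|+n^2/2-O(n\sqrt{\log n})$.
\item Over an infinite field, for every $n\ge2$ and $r\ge2R_n-1$, there is a scheme $S$ of rank $r$ such that every path from $S$ to the standard scheme, or to a scheme of minimum rank, has height at least $r+(n^2-1)/2$.
\end{enumerate}
\end{theorem}

By the second part, over an infinite field and for large $n$, Theorem~\ref{thm:flips} fails for some scheme of every rank greater than $n^3-(n^2-1)/2$.

We use the splitting theorem of Lovitz and Petrov~\cite[Theorem~4]{lovitz}. Call a multiset of nonzero vectors \emph{connected} if it cannot be partitioned into two nonempty parts whose spans meet only in zero. Their theorem says that, over any field, if $E$ is a connected multiset of at least two rank-one tensors whose factors span spaces of dimensions $d_A,d_B,d_C$, then
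\begin{equation}\label{eq:lp}
\dim\spn E\ge d_A+d_B+d_C-2.
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $S$ be a scheme in which, in each position, the factors of any $p\le N$ summands span a space of dimension at least $p-t$. If $|S\setminus S'|\ge N$, then every path from $S$ to $S'$ has height at least $|S|+(N-1)/2-3t$.
\end{lemma}

\begin{proof}
A step removes at most two summands. So the path contains a scheme $D$ for which $X=S\setminus D$ has size $N-1$ or $N$. Let $Y=D\setminus S$. Then $X$ and $Y$ have the same sum and no common summand. Partition $X\uplus(-Y)$ into connected parts whose spans form a direct sum. Each part sums to zero, and hence has at least two elements.

Consider a part with $p$ elements from $X$ and $q$ from $-Y$. Define $e\ge0$ so that the dimensions spanned by the factors of those $p$ elements, in the three positions, add up to $3p-e$. The part is linearly dependent, so~\eqref{eq:lp} gives $p+q-1\ge3p-e-2$, that is, $q\ge2p-1-e$. For $p\ge2$ this implies
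\[
q\ge\tfrac32p-e.
\]
The same inequality is trivial for $p=0$. It holds for $p=1$ because $q=1$ would give a common summand of $X$ and $Y$.

By subadditivity of dimension and the hypothesis applied to $X$, the numbers $e$ add up to at most $3t$. Therefore $|Y|\ge\frac32|X|-3t$, and $|D|=|S|-|X|+|Y|$ is as large as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Draw $r=17N^3$ independent samples $A\ot B\ot C$, in which all matrix entries are independent and uniform in $\{0,1\}$. A nonzero linear form is nonzero on such a matrix with probability at least $1/2$. Hence a nonzero trilinear form is nonzero on a sample with probability at least $1/8$. The expected number of samples needed to span the whole tensor space is thus at most $8N^3$. By Markov's inequality, the first $16N^3$ samples span it with probability at least $1/2$.

Let $t=\lceil\sqrt{N\log_2r+3}\,\rceil=O(n\sqrt{\log n})$, and let $n$ be large enough that $t<N$. A subspace of dimension at most $N-t$ projects injectively to some $N-t$ coordinates, so it contains a random $0/1$ matrix with probability at most $2^{-t}$ (an observation of Odlyzko~\cite{odlyzko}). If the factors of some $N$ samples in some position span a space of dimension at most $N-t$, then $t$ of them lie in the span of the other $N-t$. This happens with probability at most $3r^N2^{-t^2}\le3/8$.

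We can therefore fix samples such that the first $16N^3$ span the tensor space and, in each position, the factors of any $p\le N$ samples span a space of dimension more than $p-t$. In particular, fewer than $3t$ samples are zero. Let $S$ consist of the nonzero samples among the last $N^3$, together with the nonzero terms of a linear combination of the first $16N^3$ that brings the sum to $\M^{(n)}$. Then $|S|\ge N^3-3N\ge n^3+N$, and Lemma~\ref{lem:rigid} applies to every $S'$ of rank at most $n^3$.

\emph{Part 2.} We use the interpolation construction of Yu, Maddah-Ali, and Avestimehr~\cite{yu}. Let $\{A_i\ot B_i\ot C_i\}$ be a scheme of rank $R=R_n$, and fix distinct $p_1,\dots,p_R\in\F$. Let $A(x)$ and $B(x)$ be the matrix polynomials of degree less than $R$ with $A(p_i)=A_i$ and $B(p_i)=B_i$. For distinct $x_1,\dots,x_r\in\F$, let $\ell_1,\dots,\ell_r$ be their Lagrange basis. Since $A(x)\ot B(x)$ has degree less than $r$,
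\[
\M^{(n)}=\sum_{j=1}^rA(x_j)\ot B(x_j)\ot\sum_{i=1}^R\ell_j(p_i)C_i.
\]

Fix a position and a set $J$ of $N$ indices. The determinant of the corresponding factors is a rational function of $x_1,\dots,x_r$, and we claim it is not identically zero. If the $x_j$ include all the $p_i$, then the term with $x_j=p_i$ has the factors $A_i,B_i,C_i$. By Lemma~\ref{lem:span}, we can assign the $p_i$ so that the factors indexed by $J$ form a basis, which proves the claim.

As $\F$ is infinite, some choice of distinct $x_j$ makes all these determinants nonzero. It gives a scheme $S$ of rank $r$ that satisfies the hypothesis of Lemma~\ref{lem:rigid} with $t=0$. A scheme of minimum rank lacks at least $r-R\ge R-1\ge N$ summands of $S$. The $A$-factors of $S$ are pairwise independent, so at most $N$ of its summands are standard, and the standard scheme lacks at least $r-N\ge N$ of them. Lemma~\ref{lem:rigid} applies in both cases.
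\end{proof}

\section{Conclusion}

Over every field, flips and pluses connect the schemes of rank at most $r$ by paths of polynomial length within rank $r+R_n+3$, and an excess of order $n^2$ can be necessary. For $n\ge54$, flips alone lead from the standard scheme to every scheme of minimum rank. These are statements about the existence of paths. They do not say that a random walk is likely to find one.

\section{Future Work}

Three questions remain. First, the worst-case excess in Theorem~\ref{thm:main} is determined only between about $n^2/2$ and $R_n+3$; the exponents of these bounds agree exactly when the exponent of matrix multiplication is two. Second, Theorem~\ref{thm:flips} does not cover $n<54$, where practical searches take place. Our method needs room for two optimal schemes within rank $n^3$, so small sizes seem to call for a different idea. Third, our flip-only paths use repeated summands and postpone available cancellations. We do not know whether the theorem survives if every merge or cancellation must be made as soon as it is possible.

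\appendix

\section{Pan's Aggregation Identity}
\label{app:pan}

The construction below is due to Pan~\cite{pan}; see also the exercises to Section~4.6.4 of~\cite{knuth}. We verify it here to make clear that it holds in every characteristic.

\begin{proof}[Proof of Lemma~\ref{lem:pan}]
For $1\le i\le\nu$ and $\epsilon\in\{0,1\}$, abbreviate the index $2i-1+\epsilon$ to $i\epsilon$. The correction spaces are
\[
a_{p\rho,q\sigma}\ot b_{p\tau,q\rho}\ot{*},\qquad
{*}\ot b_{p\rho,q\sigma}\ot c_{p\tau,q\rho},\qquad
a_{p\tau,q\rho}\ot{*}\ot c_{p\rho,q\sigma},
\]
where $1\le p,q\le\nu$, where $\rho,\sigma,\tau\in\{0,1\}$, and where $*$ ranges over all matrices. There are $24\nu^2$ of them.

Let $i,j,k$ be not all equal. For $\epsilon,\zeta,\eta\in\{0,1\}$, put
\[
\begin{aligned}
x_1&=(-1)^{\zeta+\eta}a_{i\epsilon,j\zeta},&y_1&=(-1)^{\eta+\epsilon}b_{j\zeta,k\eta},&z_1&=(-1)^{\epsilon+\zeta}c_{k\eta,i\epsilon},\\
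x_2&=a_{j\eta,k\epsilon},&y_2&=b_{k\epsilon,i\zeta},&z_2&=c_{i\zeta,j\eta},\\
x_3&=a_{k\zeta,i\eta},&y_3&=b_{i\eta,j\epsilon},&z_3&=c_{j\epsilon,k\zeta}.
\end{aligned}
\]
The eight aggregates are $(x_1+x_2+x_3)\ot(y_1+y_2+y_3)\ot(z_1+z_2+z_3)$. Expand each into $27$ terms and sum over $\epsilon,\zeta,\eta$. The terms $x_l\ot y_l\ot z_l$ give exactly the three cells. The terms
\[
x_1\ot y_2\ot z_3,\qquad x_2\ot y_3\ot z_1,\qquad x_3\ot y_1\ot z_2
\]
depend on $\eta$, $\zeta$, and $\epsilon$, respectively, only through their signs, so they sum to zero. Each of the other $21$ terms has two factors in one of the sets $\{x_1,y_3,z_2\}$, $\{x_2,y_1,z_3\}$, $\{x_3,y_2,z_1\}$. Any two members of one of these sets are, up to sign, the prescribed factors of a correction space. So the aggregates, together with the negatives of these $8\cdot21=168$ terms, form the required decomposition.

A summand of a diagonal cell has the form $a_{i\epsilon,i\zeta}\ot b_{i\zeta,i\eta}\ot c_{i\eta,i\epsilon}$. It lies in a correction space of the first, second, or third kind if $\eta=\epsilon$, $\epsilon=\zeta$, or $\zeta=\eta$, respectively. One of these equalities always holds.
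\end{proof}

\end{document}
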